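# Complex zeros and information bounds in the constrained deconvolution problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ independent copies of $Z=X+\gamma Y$, where $\gamma\in(0,1)$ is known and $X,Y$ are i.i.d. with density $p$ and characteristic function $f$. Belomestny estimated $f(t)$ at the rate $n^{-1/2}$ by an infinite product. We study how far its variance can be lowered. Among laws with $\mathbf E\exp(|X|^a)<\infty$ for some $a>1$, the product is efficient on an interval of values of $t$ only for the normal law. For every other such law, its complex poles yield a strictly better estimator at all but a discrete set of $t$. If $p$ is supported by a compact interval and is positive and absolutely continuous there, the new estimator attains the information bound at every $t$. For Sobolev balls of densities on $[0,1]$ of smoothness $s>1$, bounded away from zero, the minimax mean integrated square error has order $n^{-2s/(2s+3)}$, with no condition on the zeros of $f$.

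## 1. Introduction

Consider a sample $Z_1,\dots,Z_n$ from the law $P$ of
$$Z=X+\gamma Y,\qquad 0<\gamma<1,$$
where $X$ and $Y$ are independent with the same unknown density $p$. Any two known, distinct, positive weights reduce to this case by scaling. We write $f,g$ for the characteristic functions of $X,Z$, and $q$ for the density of $Z$, so that $g(t)=f(t)f(\gamma t)$.

Identifiability in this *constrained deconvolution* problem was studied in Belomestny (2003b). Belomestny (2003a) solved the equation for $f$ and substituted the empirical characteristic function $g_n$:
$$\hat f_n(t)=\prod_{k\ge0}g_n(\gamma^kt)^{(-1)^k}.\tag{1}$$
Assuming a moment of positive order, he proved asymptotic normality when $g\ne0$ on $(0,t]$, and bounded the error of a density estimator when $|g|$ is monotone on $(0,\infty)$ and $p\in L_2$. We know of no lower bound for either problem. Our aim is to find lower bounds and estimators that attain them.

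**Example.** Let $f$ be entire and $f(\zeta)=0$ for some complex $\zeta$. Then $g$ vanishes at both $\zeta$ and $\zeta/\gamma$. The zeros of $g_n$ need not be paired in this way, so (1) can have poles although $f$ has none. Its residues are observable estimators of zero, and can serve as control variates. The main step of this paper shows that, for positive absolutely continuous densities on an interval, the poles account for *every* possible improvement.

For $\gamma=1$, rates of convergence are given by Meister (2007) and Duval and Kappus (2017). For a known error law, information bounds are due to Söhl and Trabs (2012) and Trabs (2015), and zeros of the error characteristic function are treated by Belomestny and Goldenshluger (2021). The closest precedent, also with a known error law, is discussed by Groeneboom (2013): the moment estimator of the mean is inefficient under uniform errors, in contrast with normal errors. We use three general ideas from elsewhere: local overidentification (Chen and Santos (2018)), approaching a bound through more and more moment restrictions (Chamberlain (1987)), and pilot samples (Bickel (1982)).

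## 2. Main results

Let $\|\cdot\|$ be the norm of the complex space $L_2(P)$, and $L_2^0$ its subspace of centred functions. We write $\|\cdot\|_2$ for the Lebesgue norm, $P_n$ for the empirical mean, and $\mathcal Fv(w)=\int e^{iwx}v(x)\,dx$. Suppose that $X$ has a moment of positive order, and put
$$G(w)=\prod_{k\ge0}g(\gamma^kw),\qquad 
\psi_w(z)=f(w)\sum_{k\ge0}(-1)^k\Big(\frac{e^{i\gamma^kwz}}{g(\gamma^kw)}-1\Big).\tag{2}$$
Let $G(w)\neq0$ and $e_k=g_n(\gamma^kw)/g(\gamma^kw)-1$. Then $\hat f_n=f\prod(1+e_k)^{(-1)^k}$, and whenever $\sum|e_k|\le1/2$,
$$\hat f_n(w)=f(w)+P_n\psi_w+O\Big(|f(w)|\big(\textstyle\sum|e_k|\big)^2\Big).\tag{3}$$
For real $w=t$ we have $\sum\mathbf E|e_k|=O(n^{-1/2})$, because $1-|g(\gamma^kt)|^2$ decays geometrically. Thus (1) has influence function $\psi_t$ and asymptotic variance $V(t)=\|\psi_t\|^2$.

We next recall the general lower bound. Let $\mathcal B$ be the set of bounded complex $h$ with $\mathbf Eh(X)=0$. For real $h\in\mathcal B$, replacing $p$ by $(1+\theta h)p$ multiplies $q$ by $1+\theta Sh+O(\theta^2)$ and adds $\theta u_h$ to $f$, where
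$$Sh=\mathbf E[h(X)+h(Y)\mid Z],\qquad u_h=\mathcal F(hp).$$
The tangent space $\mathcal T$ is the closure of $S\mathcal B$ in $L_2^0$. Call $\xi\in L_2^0$ a *gradient* at $t$ if $\mathbf E[\xi\,Sh]=u_h(t)$ for all $h\in\mathcal B$. For any gradient, with $\Pi$ denoting orthogonal projection,
$$V_*(t):=\sup\{|u_h(t)|^2:h\in\mathcal B,\ \|Sh\|\le1\}=\|\Pi_{\mathcal T}\xi\|^2 .\tag{4}$$
By van der Vaart (1998, Theorem 25.21), every sequence of estimators $T_n$ then satisfies
$$\sup_I\liminf_{n\to\infty}\max_{h\in I}\;n\,\mathbf E_{(1+h/\sqrt n)p}\big|T_n-f(t)-u_h(t)/\sqrt n\big|^2\ge V_*(t),$$
where $I$ runs over finite sets of real elements of $\mathcal B$. An asymptotically linear estimator whose influence function is a gradient is regular along these submodels. It is *efficient* if its asymptotic variance equals $V_*(t)$.

To improve on (1) we assume

**(E)** $\ \mathbf E\exp(|X|^a)<\infty$ for some $a>1$.

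Then $w\mapsto\psi_w$ is meromorphic on $\mathbb C$ with values in $L_2^0$ (Lemma 1). Let $\mathcal N$ be the closed span of the coefficients of all its principal parts. Put
$$\tilde\psi_w=\psi_w-\Pi_{\mathcal N}\psi_w,\qquad \tilde V(t)=\|\tilde\psi_t\|^2 .$$
The projection removes every principal part, so $\tilde\psi_w$ extends to an entire function of $w$.

Fix a real $t$, let $R=\log\log n$, and write $k_Q(w)=(w-t)^{-1}+Q(w)$ for a polynomial $Q$. Split the sample into parts of sizes $n_1=n_2=\lceil\sqrt n\rceil$ and $n_3=n-2n_1$. A subscript $(j)$ refers to the $j$th part.

1. Choose $\hat r\in[R,2R]$ to maximize $\ell_{(1)}(r)=\inf\{|g_{(1)}(\gamma^kw)|:|w|=r,\ k\ge0\}$. Let $\Gamma$ be the circle $|w|=\hat r$.
2. Define $\hat\psi_w$ by (2), with $\hat f_{(2)},g_{(2)}$ in place of $f,g$. Among polynomials of degree at most $\log n$ with $\max_\Gamma|Q|\le n^{1/20}$, choose $\hat Q$ to minimize
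$$\hat v(Q)=P_{(2)}\Big|\frac1{2\pi i}\oint_\Gamma\hat\psi_w\,k_Q(w)\,dw\Big|^2 .$$
3. Put
$$\tilde f_n(t)=\frac1{2\pi i}\oint_\Gamma\hat f_{(3)}(w)\,k_{\hat Q}(w)\,dw .$$

The choices are made measurably. We set $\tilde f_n(t)=0$ if $R<|t|+1$ or a denominator vanishes on $\Gamma$.

**Theorem 1.** *Assume (E). For every real $t$, the function $\tilde\psi_t$ is a gradient and*
$$\tilde f_n(t)-f(t)=P_n\tilde\psi_t+o_P(n^{-1/2}).$$
*If $X$ is not normal, then $\tilde V(t)<V(t)$ for all real $t$ outside a set with no finite accumulation point.*

No assumption on the zeros of $g$ is made. The next theorem gives cases where no further gain is possible.

**Theorem 2.**

*(i) If $X$ is normal or symmetric stable, then $\mathcal T=L_2^0$, and (1) is efficient at every real $t$.*

*(ii) Let $p$ be positive and absolutely continuous on a compact interval, and zero outside it. Then*
$$L_2^0=\mathcal T\oplus\mathcal N .$$
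*Consequently $V_*=\tilde V$, and $\tilde f_n(t)$ is efficient at every real $t$. Moreover $ct^2\le V_*(t)\le Ct^2$, where $c,C>0$ depend only on $p$ and $\gamma$.*

**Corollary.**

*(i) Under (E), the estimator (1) is efficient throughout some open interval of values of $t$ if and only if $X$ is normal.*

*(ii) Let $p(x)$ be proportional to $e^{-\theta x}\mathbf 1_{[0,1]}(x)$, $\theta>0$. Then $g$ has no real zeros, yet $V(2\pi/\gamma)/V_*(2\pi/\gamma)\asymp\theta^{-2}$ as $\theta\to0$.*

*(iii) If $X$ is uniform on $[0,1]$, $1/\gamma$ is an integer and $G(t)\ne0$, then*
$$V_*(t)=\mathbf E\big|\psi_t(Z)-\mathbf E[\psi_t(Z)\mid Z\bmod\gamma]\big|^2 .$$

We now pass to the density. Let $W^s$ be the $L_2$ Sobolev space on $(0,1)$. Fix $s>1$, $0<c_0<1$ and $L>\|1\|_{W^s}$. Let $\mathcal P$ be the class of densities on $[0,1]$ with $p\ge c_0$ and $\|p\|_{W^s}\le L$.

**Theorem 3.** *With constants depending only on $s,c_0,L,\gamma$,*
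$$\inf_{\hat p}\sup_{p\in\mathcal P}\mathbf E\|\hat p-p\|_2^2\asymp n^{-2s/(2s+3)} .$$

**Remark 1.** This is the usual rate for a *known* error whose characteristic function decays like $1/|t|$ and has no zeros. Here the error law is unknown and $f$ may have infinitely many real zeros.

**Remark 2.** The estimator $\tilde f_n$ uses no knowledge of the support. Its tuning is chosen for the asymptotic argument, not for small samples. We do not claim that it is efficient under (E) alone.

## 3. Auxiliary results

Below, $\lambda_n$ denotes a deterministic bound of the form $\exp(R^C)$, which may change from line to line. Note that $\lambda_n=n^{o(1)}$.

**Lemma 1.** *If $X$ has a moment of positive order, $w$ is real and $G(w)\ne0$, then*
$$f(\gamma w)\psi_w+f(w)\psi_{\gamma w}=e^{iwZ}-g(w),\tag{5}$$
$$\mathbf E[\psi_w\,Sh]=u_h(w),\qquad h\in\mathcal B.\tag{6}$$
*Under (E), $G$ is entire of finite order, $G(w)\psi_w$ is entire, and both identities hold for complex $w$. Moreover $\mathcal N\perp\mathcal T$, and $\tilde\psi_t$ is a gradient at every real $t$.*

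**Proof.** Identity (5) follows by cancelling consecutive terms in (2). For $v=q\,Sh$ and $u=u_h$ we have
$$\mathcal Fv(w)=f(\gamma w)u(w)+f(w)u(\gamma w),\qquad u(0)=0.\tag{7}$$
Hence
$$\int\psi_wv=f(w)\sum_{k\ge0}(-1)^k\Big[\frac uf(\gamma^kw)+\frac uf(\gamma^{k+1}w)\Big]=u(w),\tag{8}$$
which is (6).

Under (E), the inequality $r|x|\le|x|^a+r^{a/(a-1)}$ gives $\mathbf Ee^{r|Z|}\le\exp(r^C)$ for large $r$. For $|w|\le r$, only $O(\log r)$ of the points $\gamma^kw$ lie outside the unit disc, and inside it $|g(w)-1|\le C|w|$. Therefore
$$\prod_k\max(1,|g(\gamma^kw)|)\le\exp(r^{C'}),\qquad|w|\le r,\tag{9}$$
and $G$ has finite order. For large $k$, the terms of the series in (2) are holomorphic and have norm $O(\gamma^k)$, locally uniformly in $w$. So $G\psi$ is entire, and the computations above apply to complex $w$.

The right side of (6) is entire. Hence $\mathbf E[\varphi\,Sh]=0$ for each coefficient $\varphi$ of a principal part. Both $\mathcal T$ and $\mathcal N$ are closed under conjugation, the latter because $\overline{\psi_w}=\psi_{-\bar w}$. Thus $\mathcal N\perp\mathcal T$. It follows that (6) holds for $\tilde\psi_w$ off the zeros of $G$, and by continuity everywhere. $\square$

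Call $r>|t|$ *admissible* if $G$ has no zeros on $|w|=r$. For such $r$ put
$$\xi(r,Q)=\frac1{2\pi i}\oint_{|w|=r}\psi_w\,k_Q(w)\,dw .$$
Cauchy's formula for $\tilde\psi$ gives $\xi(r,Q)-\tilde\psi_t\in\mathcal N$, so
$$\|\xi(r,Q)\|^2=\tilde V(t)+\|\xi(r,Q)-\tilde\psi_t\|^2 .\tag{10}$$

**Lemma 2.** *Assume (E) and fix $\delta>0$. For all large $n$ there is a polynomial $Q$ of degree at most $\log n$, with $|Q|\le n^{1/20}$ on $|w|\le2R$, such that $\|\xi(r,Q)-\tilde\psi_t\|<\delta$ for every admissible $r\in[R,2R]$.*

**Proof.** Fix an admissible $r_0$. The element $\xi(r_0,0)-\tilde\psi_t$ is within $\delta$ of a finite combination of principal part coefficients. Take an admissible $r_1>r_0$ enclosing the poles involved. By the residue theorem, $\xi(r_1,0)-\xi(r_0,0)$ is also a combination of coefficients at poles in $|w|<r_1$. By Hermite interpolation, every such combination equals $\oint_{|w|=r_1}\psi_wQ(w)\,dw$ for some polynomial $Q$. So there is a fixed polynomial $Q_1$ with $\|\xi(r_1,Q_1)-\tilde\psi_t\|<\delta$.

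It remains to move to the larger circle. Let $\zeta$ run over the zeros of $G$, with multiplicity, and put
$$B_1(w)=(w-t)\prod_{|\zeta|<r_1}(w-\zeta),\qquad B(w)=\prod_{r_1<|\zeta|\le2R}(1-w/\zeta).$$
Jensen's formula gives $\deg B\le R^C$. Let $D$ be the Hermite interpolant of $(1+(w-t)Q_1)/B$ at the zeros of $B_1$, of degree less than $\deg B_1$. Then $B_1$ divides $BD-1-(w-t)Q_1$. Hence $BD/(w-t)=k_Q$ for a polynomial $Q$ such that $B_1/(w-t)$ divides $Q-Q_1$.

Now $\psi k_Q$ has no poles in $r_1\le|w|\le2R$, and $\psi(Q-Q_1)$ has none in $|w|\le r_1$. Thus $\xi(r,Q)=\xi(r_1,Q_1)$.

The zeros of $B$ stay a fixed distance from the disc $|w|\le r_1$, so $|1/B|\le C^{\deg B}$ there. Since the interpolation nodes are fixed, the coefficients of $D$ are bounded by $\lambda_n$. Also $|B|\le(1+2R/r_1)^{\deg B}\le\lambda_n$ on $|w|=2R$. Therefore $|Q|\le\lambda_n$ on $|w|\le2R$, and $\deg Q=O(R^C)=o(\log n)$. $\square$

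In the next two lemmas $p$ is positive and absolutely continuous on $[0,1]$. Functions on an interval are extended by zero. The distributional derivative of $p$ is the measure
$$\nu=p(0)\delta_0-p(1)\delta_1+p'(x)\,dx,$$
with Fourier transform $F(w)=-iwf(w)$. Define
$$(A_pH)(x)=\frac1\gamma\int H(x-\gamma y)\,\nu(dy)+\int H\Big(\frac{x-y}\gamma\Big)\,\nu(dy).\tag{11}$$
With $U=\mathcal FH$, the equation $A_pH=v$ reads
$$\gamma^{-1}F(\gamma w)U(w)+\gamma F(w)U(\gamma w)=\mathcal Fv(w).\tag{12}$$
This is (7) with $u=-iwU$. In particular,
$$q\,Sh=A_pH\quad\text{for}\quad H(x)=\int_0^xhp .\tag{13}$$

Since $p$ is bounded above and below, $q\asymp d$ on $(0,1+\gamma)$, where $d(x)=\min(x,1+\gamma-x)$. Let $\mathcal H$ and $\mathcal K$ be the Hilbert spaces with norms
$$\|H\|_{\mathcal H}^2=\int_0^1\frac{|H(x)|^2}{x(1-x)}\,dx,\qquad\|v\|_{\mathcal K}^2=\int_0^{1+\gamma}\frac{|v(x)|^2}{d(x)}\,dx .$$

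The following lemma plays the role of the division theorem in the theory of mean periodic functions (Schwartz (1947)). No growth condition is imposed on $U$.

**Lemma 3.** *Let $v\in L_2(0,1+\gamma)$, and let an entire function $U$ satisfy (12). Then $U=\mathcal FH$ for some $H\in L_2(0,1)$. If $v\in\mathcal K$, then $H\in\mathcal H$.*

**Proof.** Replacing $p(x),v(x),U(w)$ by $p(1-x),\ v(1+\gamma-x),\ -e^{iw}U(-w)$ preserves (12). So we may assume $p(0)\ge p(1)$.

*Step 1: growth.* Approximating $p'$ in $L_1$ by smooth functions shows that, uniformly as $|w|\to\infty$,
$$F(w)=p(0)-p(1)e^{iw}+o(1+|e^{iw}|).\tag{14}$$
The zeros of $p(0)-p(1)e^{iw}$ are spaced $2\pi$ apart on a horizontal line. At distance at least $\gamma/4$ from them, its modulus is at least $c(1+|e^{iw}|)$. For every $w$, one of the two circles with centre $\gamma w$ and radii $\gamma/4$ and $\gamma$ keeps this distance. So (12) and the maximum principle give, for $|w|$ larger than a constant,
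$$1+|U(w)|\le Ce^{C|\operatorname{Im}w|}\Big(1+\max_{|w'-w|\le1}|U(\gamma w')|\Big).$$
Iteration produces points $w_k$ with $|w_k-\gamma^kw|\le\gamma/(1-\gamma)$. They reach a fixed disc after $O(\log(2+|w|))$ steps. Multiplying the inequalities yields
$$|U(w)|\le C(1+|w|)^Me^{C|\operatorname{Im}w|}$$
for some $M\ge0$. By the Paley–Wiener–Schwartz theorem, $U=\mathcal FH$ for a compactly supported distribution $H$.

*Step 2: square integrability.* Iterating (12) $K$ times gives
$$U(w)=F(w)\sum_{k<K}\frac{\gamma(-\gamma^2)^k\,\mathcal Fv(\gamma^kw)}{F(\gamma^kw)F(\gamma^{k+1}w)}+(-\gamma^2)^K\frac{F(w)}{F(\gamma^Kw)}U(\gamma^Kw).$$
The function $F$ is bounded in the upper half-plane. By (14), for $0<\eta\le1$,
$$\liminf_{|x|\to\infty}|F(x+i\eta)|\ge p(0)(1-e^{-\eta})>p(0)\eta/2 .$$
Also, $\mathcal Fv$ is square integrable on each horizontal line. Hence
$$|U(x+i)|\le b_K(x)+C_1\gamma^K|U(\gamma^K(x+i))|,\tag{15}$$
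where $b_K\in L_2(\mathbb R)$ and $C_1$ does not depend on $K$. This holds first for large $|x|$, and then for all $x$ after enlarging $b_K$ on a compact set.

For $0<\varepsilon\le1$ let $N_\varepsilon(\eta)$ be the $L_2(dx)$ norm of $U(x+i\eta)(1+\varepsilon|x|)^{-M-1}$. It is finite by Step 1. Take a smooth compactly supported $\chi$ equal to $1$ near $\operatorname{supp}H$. Since $He^{-\eta y}=He^{-y}\cdot\chi e^{(1-\eta)y}$, the function $U(\cdot+i\eta)$ is the convolution of $U(\cdot+i)$ with a kernel that stays bounded in the Schwartz class for $0\le\eta\le1$. Using $1+\varepsilon|x-y|\le(1+\varepsilon|x|)(1+|y|)$, we get $N_\varepsilon(\eta)\le C_2N_\varepsilon(1)$, uniformly in $\varepsilon$ and $\eta$.

The weight decreases in $|x|$, so a change of variables in (15) gives
$$N_\varepsilon(1)\le\|b_K\|_2+C_1\gamma^{K/2}N_\varepsilon(\gamma^K)\le\|b_K\|_2+C_1C_2\gamma^{K/2}N_\varepsilon(1).$$
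Choose $K$ with $C_1C_2\gamma^{K/2}\le1/2$ and let $\varepsilon\to0$. Then $U(\cdot+i)\in L_2$, so $H\in L_2(\mathbb R)$ and $A_pH=v$.

*Step 3: support.* Suppose $H\ne0$, and let $[x_0,x_1]$ be the convex hull of its support. By Titchmarsh's convolution theorem, the supports of the two terms in (11) have convex hulls $[x_0,x_1+\gamma]$ and $[\gamma x_0,\gamma x_1+1]$. If $x_0<0$, then $x_0<\gamma x_0$, so $x_0\in\operatorname{supp}v$. If $x_1>1$, then $x_1+\gamma>\gamma x_1+1$, so $x_1+\gamma\in\operatorname{supp}v$. Both are impossible.

*Step 4: the endpoints.* Let $v\in\mathcal K$. For $0<x<\delta<\gamma$, equation (11) gives
$$p(0)H(x)=\gamma v(x)-\gamma p(0)H(x/\gamma)-\int_0^{\delta/\gamma}\Big[H(x-\gamma y)+\gamma H\Big(\frac{x-y}\gamma\Big)\Big]p'(y)\,dy .$$
Put $[H]_\varepsilon^2=\int_0^\delta|H(x)|^2(x+\varepsilon)^{-1}dx$. On functions vanishing for $x<0$, right shifts do not increase this seminorm. Also $[H(\cdot/\gamma)]_\varepsilon\le[H]_\varepsilon+\delta^{-1/2}\|H\|_2$. Therefore
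$$[H]_\varepsilon\le C_\delta+\Big(\gamma+\frac2{p(0)}\int_0^{\delta/\gamma}|p'|\Big)[H]_\varepsilon ,$$
with $C_\delta$ independent of $\varepsilon$. For small $\delta$ the factor in parentheses is less than $1$. Letting $\varepsilon\to0$ gives $\int_0^\delta|H|^2/x<\infty$. This step did not use $p(0)\ge p(1)$, so reflection handles the endpoint $1$. $\square$

**Lemma 4.** *Consider $A_p:L_2(0,1)\to L_2(0,1+\gamma)$ and $A_p:\mathcal H\to\mathcal K$. In each case the range consists exactly of those $v$ in the target space with $\int v=0$ and $\int v\varphi=0$ for all principal part coefficients $\varphi$ of $\psi$. Moreover*
$$\|A_pH\|_2\asymp\|H\|_2,\qquad\|A_pH\|_{\mathcal K}\asymp\|H\|_{\mathcal H}.\tag{16}$$
*The constants are uniform over any set of such densities that is compact in the norm $\int_0^1(|p|+|p'|)$.*

**Proof.** For $x,y\in[0,1]$ we have $d(x+\gamma y)\ge x(1-x)$ and $d(\gamma x+y)\ge\gamma x(1-x)$. By Minkowski's inequality, both operator norms are at most a constant times the total variation of $\nu$, hence at most $C\int_0^1(|p|+|p'|)$.

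Here $\psi_w$ is meromorphic with values in $C[0,1+\gamma]$, so the stated conditions define a closed subspace. If $v=A_pH$, then $\int v=0$ and (8) gives $\int\psi_wv=-iw\,\mathcal FH(w)$. This function is entire, so $v$ satisfies the conditions. The same formula shows that $A_p$ is injective.

Conversely, let $v$ satisfy the conditions. Then $u(w)=\int\psi_wv$ is entire and $u(0)=0$. By (5) it satisfies (7), so Lemma 3 applies to $U=u/(-iw)$. This identifies the range, and (16) follows from the open mapping theorem.

Finally, $A_p$ is linear in $p$. By the norm bound above, the best constants in (16) depend continuously on $p$, which gives the uniformity. $\square$

## 4. Proofs of the main results

**Proof of Theorem 1.** The gradient property is part of Lemma 1. Put $\Delta_j=\max_{|w|\le2R}|g_{(j)}(w)-g(w)|$. Cauchy's formula on $|w|=3R$ gives
$$\mathbf E\Delta_j\le3\big(\mathbf Ee^{6R|Z|}/n_j\big)^{1/2}\le\lambda_nn_j^{-1/2}.$$
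By Schwarz's lemma, $|g_{(j)}-g|(\gamma^kw)\le\gamma^k\Delta_j$ for $|w|\le2R$.

Define $\ell(r)$ like $\ell_{(1)}(r)$, with $g$ in place of $g_{(1)}$. We use the minimum modulus theorem (Levin (1964), Chapter I, Theorem 11) in the following form. If $G$ is entire and $G(0)=1$, then for some $r\in[R,2R]$ and an absolute constant $C$,
$$\log\min_{|w|=r}|G(w)|\ge-C\log\max_{|w|=4eR}|G(w)| .$$
Together with (9), this gives $\max_{[R,2R]}\ell\ge1/\lambda_n$. Since $|\ell_{(1)}-\ell|\le\Delta_1$, we have $\ell(\hat r)\ge1/\lambda_n$ with probability tending to one. We condition on the first subsample and work on this event. All the bounds below are uniform on it.

For $j=2,3$ and $w\in\Gamma$, the quantities in (3) satisfy $\sum|e_k|\le\lambda_n\Delta_j$. Hence, uniformly on $\Gamma$,
$$\hat f_{(3)}(w)=f(w)+P_{(3)}\psi_w+O_P(\lambda_n/n).\tag{17}$$

Schwarz's lemma applied to $e^{iwz}-g(w)$ gives $|\psi_w(z)|\le\lambda_ne^{2R|z|}$ on $\Gamma$. Further,
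$$\hat\psi_w(z)-\psi_w(z)=\Big(\frac{\hat f_{(2)}}{f}(w)-1\Big)\psi_w(z)+\hat f_{(2)}(w)\sum_k(-1)^ke^{i\gamma^kwz}\Big(\frac1{g_{(2)}}-\frac1g\Big)(\gamma^kw).$$
This is $O_P(\lambda_nn^{-1/4})\,e^{2R|z|}$, uniformly in $w\in\Gamma$ and $z$. Since $\mathbf Ee^{8R|Z|}\le\lambda_n$, the variance of $P_{(2)}(\psi_w\overline{\psi_{w'}})$ is at most $\lambda_n/n_2$. Consequently
$$\oint_\Gamma\oint_\Gamma\big|P_{(2)}(\hat\psi_w\overline{\hat\psi_{w'}})-\mathbf E(\psi_w\overline{\psi_{w'}})\big|\,|dw|\,|dw'|=O_P(\lambda_nn^{-1/4}).$$
So, uniformly over the polynomials allowed in the construction,
$$\hat v(Q)-\|\xi(\hat r,Q)\|^2=O_P(\lambda_nn^{1/10-1/4})=o_P(1).$$
By (10) and Lemma 2, it follows that $\hat\xi=\xi(\hat r,\hat Q)$ satisfies $\|\hat\xi-\tilde\psi_t\|\to0$ in probability.

Since $f$ is entire, (17) and Cauchy's formula give
$$\tilde f_n(t)-f(t)=P_{(3)}\hat\xi+O_P(\lambda_nn^{1/20-1}).$$
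The function $\hat\xi$ is centred and independent of the third subsample. Chebyshev's inequality, applied conditionally, gives $P_{(3)}(\hat\xi-\tilde\psi_t)=o_P(n^{-1/2})$. As $n_3/n\to1$, the expansion follows.

Now let $X$ be non-normal. A zero-free entire function of finite order is the exponential of a polynomial (Hadamard), and a characteristic function of that form is normal (Marcinkiewicz). Hence $f(\zeta)=0$ for some $\zeta\ne0$. If $\psi$ had no poles, then (5) at $w=\zeta$ and at $w=\zeta/\gamma$ would give
$$f(\gamma\zeta)\psi_\zeta=e^{i\zeta Z},\qquad f(\zeta/\gamma)\psi_\zeta=e^{i\zeta Z/\gamma}.$$
This is impossible, because $Z$ has a density and the two exponentials are therefore linearly independent.

So $\psi$ has a pole. The meromorphic function $\Pi_{\mathcal N}\psi_w$ has the same principal parts, and hence is not identically zero. Its zeros and those of $G$ have no finite accumulation point. At all other real points, $V(t)-\tilde V(t)=\|\Pi_{\mathcal N}\psi_t\|^2>0$. $\square$

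**Proof of Theorem 2.** (i) Let $X$ be normal. The operator $S$ is bounded on $L_2(p)$, so $\mathcal T$ contains $Sh$ for every centred polynomial $h$. If $h$ is monic of degree $k$, then $Sh$ is a polynomial of degree $k$ with leading coefficient $(1+\gamma^k)/(1+\gamma^2)^k$. Thus $\mathcal T$ contains all centred polynomials, and these are dense in $L_2^0$.

Let $X$ be symmetric stable of index $\alpha<2$. Then $p$ and $q$ are bounded below by $c(1+|x|)^{-1-\alpha}$. Take $v$ with $\mathcal Fv\in C_c^\infty(\mathbb R\setminus\{0\})$ and put
$$u(t)=f(t)\sum_{k\ge0}(-1)^k\frac{\mathcal Fv}{g}(\gamma^kt).$$
The sum vanishes near $0$ and has boundedly many nonzero terms at each point, so it and all its derivatives are bounded. Hence $u$ is a Schwartz function satisfying (7). It follows that $h=(\mathcal F^{-1}u)/p$ lies in $\mathcal B$ and $q\,Sh=v$.

Any $\varphi\in L_2^0$ orthogonal to $\mathcal T$ is therefore a tempered function whose Fourier transform is supported at $0$, that is, a polynomial. Since $\mathbf EZ^2=\infty$, it is constant, hence zero. In both cases efficiency follows from (4) and (6).

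(ii) Under a change $X\mapsto cX+b$ with $c>0$, the random variable $\psi_w$ becomes $e^{ibw}\psi_{cw}$. The spaces $\mathcal T$ and $\mathcal N$ are unchanged, so we may take the interval to be $[0,1]$.

Let $\sigma\in L_2^0$ be orthogonal to $\mathcal N$. By Lemma 4, $\sigma q=A_pH$ with $H\in\mathcal H$. Choose $H_j\in C_c^\infty(0,1)$ converging to $H$ in $\mathcal H$. Then $h_j=H_j'/p\in\mathcal B$, and $Sh_j\to\sigma$ by (13) and (16). So $\sigma\in\mathcal T$. With Lemma 1 this proves the decomposition. In particular $\tilde\psi_t\in\mathcal T$, and $V_*=\tilde V$.

Finally, (4), (13) and (16) give
$$V_*(t)\asymp t^2\sup_{\|H\|_{\mathcal H}\le1}|\mathcal FH(t)|^2=t^2\int_0^1x(1-x)\,dx.\qquad\square$$

**Proof of the Corollary.** Part (i) combines Theorems 1 and 2(i).

(ii) Here
$$f(t)=\frac{\theta(1-e^{it-\theta})}{(\theta-it)(1-e^{-\theta})}.$$
This has no real zeros, and $|g(2\pi)|\asymp\theta$. Put $t_0=2\pi/\gamma$. Eliminating $\psi_{2\pi}$ from (5) at $w=t_0$ and $w=2\pi$ gives
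$$g(2\pi)\psi_{t_0}=f(2\pi\gamma)e^{it_0Z}-f(t_0)e^{2\pi iZ}+g(t_0)\psi_{2\pi\gamma}.$$
As $\theta\to0$, the density tends to the uniform one, whose characteristic function has no zeros on $[0,2\pi\gamma]$. So $\psi_{2\pi\gamma}$ stays bounded on $[0,1+\gamma]$, while $g(t_0)\to0$. The right side therefore converges uniformly to a nonzero combination of two exponentials, and $V(t_0)\asymp\theta^{-2}$. The densities with $0\le\theta\le1$ form a compact set in the sense of Lemma 4, so $V_*(t_0)\asymp1$.

(iii) Here (11) becomes $\gamma A_pH(x)=K(x)-K(x-\gamma)$, where
$$K(x)=H(x)+\gamma H(\{x/\gamma\})\mathbf 1_{[0,1]}(x)$$
and $\{\cdot\}$ is the fractional part. The map $H\mapsto H(\{\cdot/\gamma\})$ is an isometry of $L_2(0,1)$, so $H\mapsto K$ is a bijection. Thus $A_pL_2(0,1)$ consists of all $v\in L_2(0,1+\gamma)$ with $\sum_jv(x+j\gamma)=0$. By Lemma 4 and Theorem 2, $\mathcal T=\{\sigma\in L_2^0:\mathbf E[\sigma\mid Z\bmod\gamma]=0\}$. Now apply (4). $\square$

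**Proof of Theorem 3.** The class $\mathcal P$ is convex. Since $s>1$, it is also compact in the norm of Lemma 4. For $p_1,p_2\in\mathcal P$ put $H(x)=\int_0^x(p_1-p_2)$. The map $p\mapsto q$ is quadratic, so we have the exact identity $q_1-q_2=A_{(p_1+p_2)/2}H$. Hence, uniformly over $\mathcal P$,
$$\|q_1-q_2\|_2\asymp\|H\|_2,\qquad\int\frac{(q_1-q_2)^2}{q_2}\asymp\|H\|_{\mathcal H}^2 .\tag{18}$$

*Upper bound.* A bounded subset of $W^{s+1}$ has an $\varepsilon$-net in $L_2$ of cardinality $J$ with $\log J\le C\varepsilon^{-1/(s+1)}$ (Birman and Solomjak (1967)). Apply this to the distribution functions of $\mathcal P$, with $\varepsilon=n^{-(s+1)/(2s+3)}$. By (18) we obtain $p_1,\dots,p_J\in\mathcal P$ such that each $q$ arising from $\mathcal P$ satisfies $\|q-q_{j_0}\|_2\le C\varepsilon$ for some $j_0$.

Let $\hat\jmath$ minimize $\|q_j\|_2^2-2P_nq_j$. Then
$$\|q_{\hat\jmath}-q\|_2^2\le\|q_{j_0}-q\|_2^2+2(P_n-P)(q_{\hat\jmath}-q_{j_0}).$$
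All these densities are uniformly bounded. By Bernstein's inequality and a union bound, with probability at least $1-e^{-x}$ the last term is at most
$$\tfrac14\|q_{\hat\jmath}-q_{j_0}\|_2^2+C(\log J+x)/n .$$
Rearranging and integrating over $x$ gives $\mathbf E\|q_{\hat\jmath}-q\|_2^2\le C\varepsilon^2$.

By (18), $H=\int_0^x(p_{\hat\jmath}-p)$ satisfies $\mathbf E\|H\|_2^2\le C\varepsilon^2$. The interpolation inequality $\|H'\|_2\le C\|H\|_2^{s/(s+1)}\|H\|_{W^{s+1}}^{1/(s+1)}$ and Jensen's inequality now give
$$\mathbf E\|p_{\hat\jmath}-p\|_2^2\le C\varepsilon^{2s/(s+1)}=Cn^{-2s/(2s+3)}.$$

*Lower bound.* Let $m=\lceil n^{1/(2s+3)}\rceil$ and fix a nonzero real $b\in C_c^\infty(0,1)$. Put
$$H_\omega(x)=\kappa m^{-s-1}\sum_{m/4\le j\le3m/4-1}\omega_j\,b(mx-j),\qquad p_\omega=1+H_\omega',\qquad\omega_j\in\{0,1\}.$$
For small fixed $\kappa>0$, all $p_\omega$ lie in $\mathcal P$. Changing one coordinate of $\omega$ changes $p_\omega$ by $c\kappa^2m^{-2s-1}$ in squared $L_2$ norm, and these changes have disjoint supports. By (18), the $\chi^2$ distance between the two laws of $Z$ is at most $C\kappa^2m^{-2s-3}\le C\kappa^2/n$. Assouad's lemma (Tsybakov (2009), Theorem 2.12) bounds the minimax risk below by $c'm^{-2s}$. $\square$
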